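\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of the Critical Value for Kalman Filtering of Diagonalizable Systems with Intermittent Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In~\cite{MS10}, Mo and Sinopoli study the Kalman filter whose measurements arrive independently with probability $p$. They assume a diagonalizable system matrix $A$ and positive definite noise covariances, and they show that if the modes on and outside the unit circle are non-degenerate, then the critical value of $p$ for a bounded expected error covariance is $\max(1-|\lambda_1|^{-2},0)$, where $\lambda_1$ is the dominant eigenvalue. This paper gives a short, self-contained proof of that theorem under the same hypotheses. We estimate one mode at a time on windows of a fixed length. A window has finitely many loss patterns, so it only matters which patterns determine the mode in the absence of noise, and an induction on dimension shows that the others contain few packets. With small changes, the argument gives the known critical value of every detectable diagonalizable system, including the degenerate second order systems of~\cite{MS10}.
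\end{abstract}

\section{Introduction}
\label{sec:intro}

An estimator that is fed by a wireless link has to work with whichever packets reach it. When the plant is unstable, the error grows during each outage, and the designer needs to know how reliable the link must be. Sinopoli et al.~\cite{Sin04} posed this question for a linear Gaussian system with independent packet losses. They showed that the expected error covariance of the Kalman filter becomes bounded at a critical arrival probability $p_c$, that $p_c\geq 1-|\lambda_1|^{-2}$, and that equality holds for unstable systems with an invertible observation matrix $C$.

Several papers then enlarged the class of systems for which this bound is attained. Plarre and Bullo~\cite{PB09} need invertibility only on the observable subspace, and~\cite{MS08} treats eigenvalues of distinct moduli. In~\cite{MS10}, Mo and Sinopoli prove equality for all diagonalizable non-degenerate systems, which is the theorem we are concerned with. Their proof represents the filter as a maximum likelihood estimator and compares its covariance with the inverse of a random Gramian. That inverse is bounded through the asymptotics of determinants and cofactors along stopping times. Stable and critically stable eigenvalues require further comparison arguments, and degenerate second order systems are handled by a separate computation.

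More general results are now available. Markovian losses are considered in~\cite{YFX11,MS12}. Park and Sahai~\cite{PS13} find the critical value of an arbitrary system in terms of its eigenvalue cycles, which are the groups of eigenvalues whose ratios are roots of unity. They separate the cycles by successive decoding and analyze each one by large deviations. Rohr, Marelli and Fu~\cite{RMF14}, and later Marelli et al.~\cite{MSRF19}, allow more general channels. Their criterion involves the exponential decay rate of the probability that the observability matrix of each such group is rank deficient.

The problem appears to need quantitative estimates, because a set of packets may determine the state and yet be very badly conditioned. Our main observation is that no such estimate is needed. On a window of fixed length there are finitely many loss patterns, so the worst conditioning is some constant. This constant enters the error recursion additively and has no effect on stability. What remains is to count the zeros of the sequence $CA^tz$, and a crude count is enough. Moreover, the rank condition that we use for one mode treats all the other modes as unknowns. Hence the modes never have to be separated from each other, and no reduction to unstable systems is required.

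The formulas proved here are those of~\cite{MS10} and~\cite{PS13}, and our contribution is the proof. Its ingredients have precedents. Estimators with a finite table of gains indexed by the loss pattern appear in~\cite{SS03}, and reconstruction of the state from a batch of measurements in~\cite{ESTM08}. The probability of a rank deficient pattern is the central quantity of~\cite{RMF14,MSRF19}. Zeros of linear recurrences are applied to observability under data losses in~\cite{JHK16}. Our counting lemma adapts the descent argument of Bell, Ghioca and Tucker~\cite[Proposition 3.1]{BGT14} to linear maps, in a form that is uniform in the initial point; see also~\cite{Pet14}. The proofs below use none of these results. They rely only on the optimality and the covariance recursion of the filter.

Section~\ref{sec:formulation} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:patterns} reduces stability to a question about one window, and Section~\ref{sec:nondeg} completes the proof of the main theorem. Section~\ref{sec:deg} treats degenerate systems, and Section~\ref{sec:conclusion} concludes.

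\section{Problem Formulation}
\label{sec:formulation}

The state $x_k\in\mathbb R^n$ and the measurement $y_k\in\mathbb R^m$ obey
\begin{equation}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k .
\label{eq:system}
\end{equation}
Here $x_0$ is Gaussian with covariance $\Sigma_0$, and $w_k,v_k$ are zero mean Gaussian with covariances $Q,R$. The estimator receives $y_k$ exactly when $\gamma_k=1$, where $\gamma_k\in\{0,1\}$ and $\Pr(\gamma_k=1)=p$. The variables $x_0$, $w_k$, $v_k$, $\gamma_k$, $k\geq0$, are mutually independent.

Let $\hat x_k$ and $P_k$ be the conditional mean and covariance of $x_k$ given $\{\gamma_t,\gamma_ty_t:t<k\}$. In particular, each coordinate of $\hat x_k$ has the least mean square error among all estimates based on these data. By~\cite{Sin04}, $P_0=\Sigma_0$ and $P_k$ follows the Kalman recursion, which we write in Joseph form:
\begin{equation}
\begin{gathered}
P_{k+1}=F_kP_kF_k^H+\gamma_kAG_kRG_k^HA^H+Q,\\
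F_k=A(I-\gamma_kG_kC),\qquad G_k=P_kC^H(CP_kC^H+R)^{-1}.
\end{gathered}
\label{eq:riccati}
\end{equation}
The superscript $H$ denotes the conjugate transpose. Note that $P_k$ is a function of $\gamma_0,\ldots,\gamma_{k-1}$.

We call $EP_k$ \emph{bounded} if $\sup_k\operatorname{tr}EP_k<\infty$, that is, if each diagonal entry is bounded in $k$. The \emph{critical value} $p_c$ is the infimum of the $p\in[0,1]$ for which $EP_k$ is bounded.

\section{Main Result}
\label{sec:main}

We keep the standing hypotheses of~\cite{MS10}:
\begin{enumerate}
\item[$(H1)$] The pair $(C,A)$ is detectable: no eigenvector of $A$ whose eigenvalue has modulus at least $1$ lies in $\ker C$.
\item[$(H2)$] The matrix $A$ is diagonalizable over $\mathbb C$.
\item[$(H3)$] The covariances $Q$, $R$ and $\Sigma_0$ are positive definite.
\end{enumerate}
A complex change of basis preserves \eqref{eq:riccati}, the optimality of $\hat x_k$ and the boundedness of $EP_k$. We therefore work in coordinates in which
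\[
A=\operatorname{diag}(\lambda_1,\ldots,\lambda_n),\qquad |\lambda_1|\geq\cdots\geq|\lambda_n|,\qquad C=[C_1,\ldots,C_n],
\]
and we call the $i$th coordinate \emph{mode} $i$.

\begin{definition}
The system is \emph{non-degenerate} if, for each $r\geq1$, the columns $C_j$ with $|\lambda_j|=r$ are linearly independent.
\end{definition}

In the terminology of~\cite{MS10}, this says that the equi-blocks of the unstable and critically stable eigenvalues are non-degenerate. Nothing is required of the stable modes. The main theorem is Theorem~4 of~\cite{MS10}, stated so as to include the endpoint $p=p_c$.

\begin{theorem}
\label{thm:main}
For a non-degenerate system satisfying $(H1)$--$(H3)$, $EP_k$ is bounded if and only if $(1-p)|\lambda_1|^2<1$. Hence
\[
p_c=\max(1-|\lambda_1|^{-2},0).
\]
\end{theorem}

For degenerate systems we need some notation. Fix an integer $q\geq1$ such that $\lambda_i^q=\lambda_j^q$ whenever $\lambda_i^d=\lambda_j^d$ for some $d\geq1$. Any common multiple of the orders of those ratios $\lambda_i/\lambda_j$ that are roots of unity will do. For $|\lambda_i|\geq1$, let $\Pi_i$ be the projection onto the coordinates $j$ with $\lambda_j^q=\lambda_i^q$, and put
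\begin{equation}
\ell_i=\min_{z=\Pi_iz\neq0}\#\{0\leq s<q: CA^sz\neq0\}.
\label{eq:ell}
\end{equation}
Thus $\ell_i$ is the least number of packets per period that must be lost in order to hide a nonzero vector in the range of $\Pi_i$. The next theorem is the diagonalizable case of the formula of Park and Sahai~\cite{PS13}.

\begin{theorem}
\label{thm:general}
Assume $(H1)$--$(H3)$. Then $\ell_i\geq1$ for every $i$ with $|\lambda_i|\geq1$, and $EP_k$ is bounded if and only if $(1-p)^{\ell_i}|\lambda_i|^{2q}<1$ for all such $i$.
\end{theorem}

Together, the two theorems give the classification of second order systems in~\cite[Theorem 5]{MS10}.

\begin{corollary}
\label{cor:second}
Assume $(H1)$--$(H3)$ and $n=2$. If $|\lambda_1|=|\lambda_2|\geq1$, $\operatorname{rank}C=1$ and $\lambda_1/\lambda_2$ is a root of unity of order $q$, then $q\geq2$ and
\[
p_c=1-|\lambda_1|^{-2q/(q-1)}.
\]
In every other case $p_c=\max(1-|\lambda_1|^{-2},0)$.
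\end{corollary}

\section{Properties of Arrival Patterns}
\label{sec:patterns}

In this section we show that the stability of a mode can be certified on a single window, by a condition in which the noise plays no part.

\begin{definition}
A set $S\subset\{0,\ldots,L-1\}$ is \emph{blind} to mode $i$ if some $z\in\mathbb C^n$ with $z_i\neq0$ satisfies $CA^tz=0$ for all $t\in S$. We write $\pi_i(L)$ for the probability that $\{0\leq t<L:\gamma_t=1\}$ is blind to mode $i$.
\end{definition}

\begin{lemma}
\label{lem:window}
If $|\lambda_i|^{2L}\pi_i(L)<1$ for some $L\geq1$, then $\sup_kE(P_k)_{ii}<\infty$. In particular, this conclusion holds whenever $|\lambda_i|<1$.
\end{lemma}

\begin{IEEEproof}
Put $e_k=E(P_k)_{ii}=E|x_{k,i}-\hat x_{k,i}|^2$. Fix $k$ and let $S=\{0\leq t<L:\gamma_{k+t}=1\}$. By \eqref{eq:system},
\[
x_{k+L,i}=\lambda_i^Lx_{k,i}+\text{noise},\qquad y_{k+t}=CA^tx_k+\text{noise}\quad(0\leq t<L),
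\]
where each noise term is a linear combination of the $w_{k+s}$ and $v_{k+s}$, $0\leq s<L$, with coefficients that do not depend on $k$. We estimate $x_{k+L,i}$ as follows.
\begin{itemize}
\item If $S$ is not blind, the functional $z\mapsto z_i$ vanishes on the common kernel of the matrices $CA^t$, $t\in S$. So we can fix row vectors $a_{S,t}$ with $z_i=\sum_{t\in S}a_{S,t}CA^tz$ for all $z$. Use the estimate $\lambda_i^L\sum_{t\in S}a_{S,t}y_{k+t}$. The state $x_k$ cancels, and the error consists of noise alone.
\item If $S$ is blind, use $\lambda_i^L\hat x_{k,i}$. The error is $\lambda_i^L(x_{k,i}-\hat x_{k,i})$ plus zero mean noise that is independent of this term.
\end{itemize}
The pattern $S$ is independent of $x_k$, $\hat x_k$ and the noise. Given $S$, the variance of the noise part of the error depends only on $S$. Let $M$ be the largest of these $2^L$ variances. Since $\hat x_{k+L,i}$ is at least as good as our estimate,
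\[
e_{k+L}\leq|\lambda_i|^{2L}\pi_i(L)\,e_k+M\qquad\text{for all }k\geq0 .
\]
The coefficient of $e_k$ is less than $1$ and $e_0,\ldots,e_{L-1}$ are finite, so $e_k$ is bounded. The last assertion follows from $\pi_i(L)\leq1$.
\end{IEEEproof}

\section{Critical Value for Non-degenerate Systems}
\label{sec:nondeg}

To prove Theorem~\ref{thm:main}, we show that a blind pattern has only $o(L)$ elements. This takes two lemmas. The first says that an orbit which cannot stay in a subspace along an arithmetic progression visits that subspace rarely. The second describes the orbits that do stay in $\ker C$ along a progression.

\begin{lemma}
\label{lem:count}
Let $B\in\mathbb C^{n\times n}$, let $X\subset\mathbb C^n$ be a nonempty set with $BX\subset X$, and let $K\subset\mathbb C^n$ be a subspace. Suppose that there are no $z\in X$ and $d\geq1$ such that $B^{dk}z\in K$ for all $k\geq0$. Then
\[
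N_K(L):=\max_{z\in X}\#\{0\leq t<L:B^tz\in K\}=o(L)\qquad\text{as }L\to\infty .
\]
\end{lemma}

\begin{lemma}
\label{lem:progression}
If $d\geq1$ and $CA^{dk}z=0$ for all $k\geq0$, then for every $i$,
\[
\sum_{j:\,\lambda_j^d=\lambda_i^d}z_jC_j=0 .
\]
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:count}]
We use induction on $\dim K$, noting that the hypothesis passes to subspaces of $K$. Suppose first that $B^dK\subset K$ for some $d\geq1$, as is the case when $K=\{0\}$. Then the hypothesis gives $K\cap X=\emptyset$. Orbits that start in $X$ stay in $X$, so $N_K(L)=0$.

Otherwise $K_d=\{u\in K:B^du\in K\}$ is a proper subspace of $K$ for every $d\geq1$. Fix $D\geq1$ and $z\in X$, and list the times $t<L$ at which $B^tz\in K$. At most $L/D$ of the gaps between consecutive times exceed $D$. If the gap that follows $t$ equals $d$, then $B^tz\in K_d$. Hence
\[
N_K(L)\leq1+\frac LD+\sum_{d=1}^DN_{K_d}(L).
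\]
The sum is $o(L)$ by induction. So $\limsup_{L\to\infty} N_K(L)/L\leq1/D$, and $D$ is arbitrary.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:progression}]
We have $Cf(A^d)z=0$ for every polynomial $f$. Choose $f$ equal to $1$ at $\lambda_i^d$ and to $0$ at the other eigenvalues of $A^d$.
\end{IEEEproof}

We can now prove the main theorem.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency.} Let $(1-p)|\lambda_1|^2<1$. By Lemma~\ref{lem:window}, we need only consider a mode $i$ with $|\lambda_i|\geq1$. Take
\[
B=A,\qquad K=\ker C,\qquad X=\{z:z_i\neq0\}.
\]
Clearly $AX\subset X$. The indices $j$ in the sum of Lemma~\ref{lem:progression} all have $|\lambda_j|=|\lambda_i|$, so by non-degeneracy that sum can vanish only if $z_i=0$. Thus Lemma~\ref{lem:count} applies, and every subset of $\{0,\ldots,L-1\}$ that is blind to mode $i$ has at most $N(L):=N_K(L)=o(L)$ elements.

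Let $\nu=\gamma_0+\cdots+\gamma_{L-1}$. For $0<\theta<1$, Markov's inequality applied to $\theta^\nu$ gives
\begin{equation}
\Pr\bigl(\nu\leq N(L)\bigr)\leq\theta^{-N(L)}(1-p+p\theta)^L .
\label{eq:binomial}
\end{equation}
Choose $\theta$ so small that $\rho=|\lambda_i|^2(1-p+p\theta)<1$. Then
\[
|\lambda_i|^{2L}\pi_i(L)\leq\theta^{-N(L)}\rho^L\longrightarrow0\qquad(L\to\infty),
\]
and $E(P_k)_{ii}$ is bounded by Lemma~\ref{lem:window}.

\emph{Necessity.} This is the argument of~\cite{Sin04}. Since $F_k=A$ when $\gamma_k=0$, equation \eqref{eq:riccati} gives $P_{k+1}\geq(1-\gamma_k)AP_kA^H+Q$. As $\gamma_k$ is independent of $P_k$,
\[
E(P_{k+1})_{11}\geq(1-p)|\lambda_1|^2E(P_k)_{11}+Q_{11}.
\]
If $(1-p)|\lambda_1|^2\geq1$, it follows that $E(P_k)_{11}\geq kQ_{11}\to\infty$.
\end{IEEEproof}

\begin{remark}
The sufficiency part uses only that $Q$ and $\Sigma_0$ are finite, and the necessity part uses only $Q_{11}>0$. In particular, the conclusion of Theorem~\ref{thm:main} holds for every initial covariance $\Sigma_0\geq0$.
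\end{remark}

\section{Critical Value for Degenerate and Second Order Systems}
\label{sec:deg}

This section is not needed for Theorem~\ref{thm:main}. In a degenerate system a blind pattern may be large. For instance, if $A=\operatorname{diag}(2,-2)$ and $C=[1,1]$, then the set of all even times in a window is blind to both modes. We therefore apply Lemma~\ref{lem:count} to each residue class modulo $q$ separately.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
Stable modes are covered by Lemma~\ref{lem:window}. Fix $i$ with $|\lambda_i|\geq1$, and write $\Pi=\Pi_i$ and $\ell=\ell_i$. Note that $\Pi$ commutes with $A$ and that $A^q\Pi=\lambda_i^q\Pi$. If $\ell=0$, some $z=\Pi z\neq0$ has $CA^tz=0$ for all $t\geq0$. By Lemma~\ref{lem:progression} with $d=1$, the component of $z$ in each eigenspace of $A$ then lies in $\ker C$, which contradicts $(H1)$. So $\ell\geq1$.

\emph{Sufficiency.} Let $(1-p)^\ell|\lambda_i|^{2q}<1$, and take
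\[
B=A^q,\qquad K=\ker C,\qquad X=\{z:C\Pi z\neq0\}.
\]
The set $X$ is nonempty because $\ell\geq1$, and $BX\subset X$. By the choice of $q$, we have $\lambda_j^{qd}=\lambda_i^{qd}$ exactly when $\lambda_j^q=\lambda_i^q$. So if $CB^{dk}z=0$ for all $k\geq0$, Lemma~\ref{lem:progression} gives $C\Pi z=0$. Thus Lemma~\ref{lem:count} applies, and $N(L):=N_K(L)=o(L)$.

Consider a window of length $qL$, and let $\nu_s=\sum_{t=0}^{L-1}\gamma_{s+qt}$ for $0\leq s<q$. Suppose that the arrival pattern is blind to mode $i$, with witness $z$. Then $\Pi z\neq0$, so by \eqref{eq:ell} at least $\ell$ residues $s$ satisfy $A^sz\in X$. For each of them $B^tA^sz\in K$ whenever $\gamma_{s+qt}=1$, and hence $\nu_s\leq N(L)$. The $\nu_s$ are independent, so \eqref{eq:binomial} and a union bound give
\[
|\lambda_i|^{2qL}\pi_i(qL)\leq\binom q\ell\,\theta^{-\ell N(L)}\Bigl[|\lambda_i|^{2q}(1-p+p\theta)^\ell\Bigr]^L .
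\]
For small $\theta$ the bracket is less than $1$, and the right side tends to $0$. By Lemma~\ref{lem:window}, $E(P_k)_{ii}$ is bounded.

\emph{Necessity.} Let $(1-p)^\ell|\lambda_i|^{2q}\geq1$, and let $z$ attain the minimum in \eqref{eq:ell}. Let $h_k$ be the largest $h\geq0$ with $P_k\geq h\,zz^H$, and choose $c>0$ with $Q\geq c\,zz^H$. Iterating \eqref{eq:riccati} gives
\[
P_{k+q}\geq\Phi P_k\Phi^H+Q,\qquad\Phi=F_{k+q-1}\cdots F_k .
\]
Let $\mathcal E_k$ be the event that $\gamma_{k+s}=0$ for the $\ell$ residues $s$ with $CA^sz\neq0$. It has probability $(1-p)^\ell$ and is independent of $P_k$. On $\mathcal E_k$ we have $F_{k+s}A^sz=A^{s+1}z$ for $0\leq s<q$, so $\Phi z=\lambda_i^qz$. Therefore
\[
h_{k+q}\geq\mathbf 1_{\mathcal E_k}|\lambda_i|^{2q}h_k+c .
\]
Taking expectations gives $Eh_{k+q}\geq Eh_k+c$. Since $EP_k\geq(Eh_k)\,zz^H$, the sequence $EP_k$ is unbounded.
\end{IEEEproof}

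It remains to compute $\ell_i$ in dimension two.

\begin{IEEEproof}[Proof of Corollary~\ref{cor:second}]
By $(H1)$, $C_j\neq0$ whenever $|\lambda_j|\geq1$. So Theorem~\ref{thm:main} applies unless $|\lambda_1|=|\lambda_2|\geq1$ and $C_2=\beta C_1$ with $\beta\neq0$. In that case put $\omega=\lambda_1/\lambda_2$. By $(H1)$ again, $\omega\neq1$.

If $\omega$ is not a root of unity, we may take $q=1$, and then $\ell_1=\ell_2=1$. If $\omega$ has order $q\geq2$, then $\Pi_1=\Pi_2=I$ and
\[
CA^sz=\lambda_2^s(\omega^sz_1+\beta z_2)\,C_1 .
\]
The powers $\omega^s$, $0\leq s<q$, are distinct. So for $z\neq0$ this vector vanishes for at most one such $s$, and for $z=(\beta,-1)^T$ it vanishes at $s=0$. Hence $\ell_1=\ell_2=q-1$. In both cases Theorem~\ref{thm:general} gives the stated value.
\end{IEEEproof}

\section{Conclusions and Future Work}
\label{sec:conclusion}

For diagonalizable systems with positive definite noise covariances and independent packet losses, we have derived the critical arrival probability from a scalar recursion on a fixed window and a count of the visits of an orbit to a subspace. The same three lemmas serve for non-degenerate and degenerate systems. The argument locates the threshold, but the window it uses may be very long, so it does not give a useful numerical bound on $EP_k$. We have also not treated Jordan blocks or channels with memory, which are covered in~\cite{PS13} and~\cite{RMF14,MSRF19} respectively. Lemma~\ref{lem:count} assumes nothing about the channel and does not require $B$ to be diagonalizable, so it may help to shorten those proofs too.

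\begin{thebibliography}{99}

\bibitem{MS10}
Y.~Mo and B.~Sinopoli, ``Towards finding the critical value for Kalman filtering with intermittent observations,'' arXiv:1005.2442, 2010.

\bibitem{Sin04}
B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and S.~S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Automat. Control}, vol.~49, no.~9, pp. 1453--1464, 2004.

\bibitem{PB09}
K.~Plarre and F.~Bullo, ``On Kalman filtering for detectable systems with intermittent observations,'' \emph{IEEE Trans. Automat. Control}, vol.~54, no.~2, pp. 386--390, 2009.

\bibitem{MS08}
Y.~Mo and B.~Sinopoli, ``A characterization of the critical value for Kalman filtering with intermittent observations,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2008.

\bibitem{YFX11}
K.~You, M.~Fu, and L.~Xie, ``Mean square stability for Kalman filtering with Markovian packet losses,'' \emph{Automatica}, vol.~47, no.~12, pp. 2647--2657, 2011.

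\bibitem{MS12}
Y.~Mo and B.~Sinopoli, ``Kalman filtering with intermittent observations: Tail distribution and critical value,'' \emph{IEEE Trans. Automat. Control}, vol.~57, no.~3, pp. 677--689, 2012.

\bibitem{PS13}
S.~Y. Park and A.~Sahai, ``Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling,'' arXiv:1308.6107, 2013.

\bibitem{RMF14}
E.~R. Rohr, D.~Marelli, and M.~Fu, ``Kalman filtering with intermittent observations: On the boundedness of the expected error covariance,'' \emph{IEEE Trans. Automat. Control}, vol.~59, no.~10, pp. 2724--2738, 2014.

\bibitem{MSRF19}
D.~Marelli, T.~Sui, E.~Rohr, and M.~Fu, ``Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations,'' \emph{Automatica}, vol.~99, 2019; arXiv:1806.08098.

\bibitem{SS03}
S.~C. Smith and P.~Seiler, ``Estimation with lossy measurements: Jump estimators for jump systems,'' \emph{IEEE Trans. Automat. Control}, vol.~48, no.~12, pp. 2163--2171, 2003.

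\bibitem{ESTM08}
M.~Epstein, L.~Shi, A.~Tiwari, and R.~M. Murray, ``Probabilistic performance of state estimation across a lossy network,'' \emph{Automatica}, vol.~44, pp. 3046--3053, 2008.

\bibitem{JHK16}
R.~M. Jungers, W.~P. M.~H. Heemels, and A.~Kundu, ``Observability and controllability analysis of linear systems subject to data losses,'' arXiv:1609.05840, 2016.

\bibitem{BGT14}
J.~P. Bell, D.~Ghioca, and T.~J. Tucker, ``The dynamical Mordell--Lang problem,'' arXiv:1401.6659, 2014.

\bibitem{Pet14}
C.~Petsche, ``On the distribution of orbits in affine varieties,'' arXiv:1401.3425, 2014.

\end{thebibliography}
\end{document}
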